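# On the Worst-Case Asymptotic Rate of Row-Cyclic Jacobi Methods for the Positive Definite Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper determines how slowly the row-cyclic HZ (Hari–Zimmermann) method can converge, in exact arithmetic, on the problem $Ax=\lambda Bx$ with $A$ symmetric and $B$ positive definite. Equal eigenvalues are assumed to end in adjacent diagonal positions. Under this assumption the standard Jacobi method converges quadratically, and so does the HZ method if no multiplicity exceeds two. For multiplicities at most $p$, $p\ge3$, we prove that the supremum of the asymptotic convergence factors per sweep, over pairs of all orders, equals the joint spectral radius $\rho_p$ of the Jacobi operators of order $p$. Here $\rho_3=2^{-3/2}$, and $\rho_p$ tends to $1$ exponentially fast. Exactly linear convergence already occurs at order $24$. A convergent run of the row-cyclic block method is shown to be quadratically convergent if each eigenvalue ends in at most two consecutive diagonal blocks. With three consecutive blocks of any common size, and the HZ kernel, convergence can be linear.

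**Keywords** generalized eigenvalue problem · block Jacobi method · asymptotic convergence · multiple eigenvalues · joint spectral radius

**Mathematics Subject Classification (2000)** 65F15

## 1 Introduction

We study the asymptotic speed of Jacobi methods for the positive definite generalized eigenvalue problem (PGEP)

$$Ax=\lambda Bx,\qquad x\ne0 .$$

Both matrices are real and symmetric, and $B$ is positive definite. All statements refer to exact arithmetic.

Hari proved the global convergence of the element-wise HZ and CJ (Cholesky–Jacobi) methods in [6] and, under a condition on the cosines, that of the block method in [7]. The proofs cover the generalized serial strategies of [10]. They rest on the Jacobi operators of Henrici and Zimmermann [11], whose theory was extended in [10], [1]. These operators allow arbitrary rotation angles within a fixed range, so they give only linear reduction of the off-diagonal part. The actual methods are expected to be much faster, and [7] closes with the problem of proving quadratic convergence of the block method.

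For $B=I$, the serial Jacobi methods converge quadratically for any multiplicities, provided that equal eigenvalues occupy adjacent positions [5]. Block versions are treated in [12], [9]. For matrix pairs, quadratic convergence is known for the Falk–Langemeyer method with simple eigenvalues [14], and for the HZ method with simple or suitably placed double eigenvalues [8]. It has long been understood that higher multiplicities can produce large angles and spoil the quadratic reduction in a sweep [3], [4], [14]. This does not determine the asymptotic rate, because the large angles need not persist. We are not aware of an earlier proof that they can persist, or of a determination of the worst rate.

This paper proves three results for the row-cyclic strategy.

- If the block method converges and each eigenvalue ends in at most two consecutive diagonal blocks, the convergence is quadratic (Proposition 3.1).
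- For the HZ method, with equal eigenvalues adjacent and of multiplicity at most $p$, the supremum of the asymptotic factors over pairs of all orders is the joint spectral radius $\rho_p$ of the Jacobi operators of order $p$ (Theorem 3.8). We have $\rho_3=2^{-3/2}$ and $\rho_p\ge1-5\cdot2^{-\lfloor p/3\rfloor/2}$.
- For blocks of any common size, the block method with the HZ kernel can converge only linearly when the eigenvalues occupy three consecutive blocks (Corollary 3.9).

So the quadratic convergence asked for in [7] fails in general, even when the limit is sorted. Moreover, for the HZ method nothing is lost in the worst case by treating the angles at a multiple eigenvalue as arbitrary.

The main work is the lower bound. The angles at a multiple eigenvalue are determined by its very small couplings to the other eigenvalues. We arrange two families of multiple eigenvalues so that each forces the other to repeat a prescribed list of angles. A fixed point argument then gives a pair that follows this pattern forever. We do not claim that such pairs are generic.

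There are four sections. Section 2 describes the methods and the Jacobi operators. Section 3 contains the asymptotic analysis and the main theorem. Section 4 lists some remaining questions.

## 2 Jacobi Methods for the PGEP

Let $A$ and $B$ have order $n$ and be partitioned according to $\pi=(n_1,\dots,n_m)$. The block Jacobi method of [7] is the iteration

$$A^{(k+1)}=Z_k^TA^{(k)}Z_k,\qquad B^{(k+1)}=Z_k^TB^{(k)}Z_k,\qquad k\ge0 .$$

After a preliminary transformation, the diagonal blocks of $A^{(0)}$ are diagonal and those of $B^{(0)}$ are identity matrices. The matrix $Z_k$ differs from $I$ only in its pivot submatrix $\hat Z$, which lies in block rows and columns $i<j$. A *kernel algorithm* chooses $\hat Z$ so that $\hat Z^T\hat A\hat Z$ is diagonal and $\hat Z^T\hat B\hat Z=I$. A *sweep* of the row-cyclic strategy takes the pivots in the order

$$(1,2),(1,3),\dots,(1,m),(2,3),\dots,(m-1,m).$$

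The off-norm of a pair is

$$S(A,B)=\big(\|A-\operatorname{diag}A\|_F^2+\|B-\operatorname{diag}B\|_F^2\big)^{1/2}.$$

We denote its value after $t$ sweeps by $S_t$ and define the *asymptotic factor*

$$\operatorname{rate}(A,B)=\limsup_{t\to\infty}S_t^{1/t}.$$

We write $u\asymp v$ if $u/v$ lies between two positive constants, and $[X]_{ij}$ for an entry of $X$.

The *HZ method* [6] is the case $\pi=(1,\dots,1)$ with

$$\hat Z=\hat B^{-1/2}\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\qquad 
\tan2\vartheta=\frac{2a_{ij}-(a_{ii}+a_{jj})b_{ij}}{(a_{ii}-a_{jj})\sqrt{1-b_{ij}^2}},\qquad|\vartheta|\le\frac\pi4 . \tag{2.1}$$

If the numerator vanishes, then $\vartheta=0$. The angle is unchanged when $A$ is replaced by $cA+c'B$, $c\ne0$. For $B=I$ this is the standard Jacobi method.

Steps with disjoint pivots commute. Hence, if the indices are divided into consecutive *groups* $I_1,\dots,I_N$, a row-cyclic sweep can be rearranged into the *stages*

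$$(1,1),(1,2),\dots,(1,N),(2,2),(2,3),\dots,(N,N). \tag{2.2}$$

Stage $(a,s)$ treats the pivots in $I_a\times I_s$ by rows. Any two pivots with a common index keep their relative order, so the result of the sweep is the same.

### 2.1 Jacobi Operators

Let $\mathcal S_p$ be the space of symmetric matrices of order $p$ with zero diagonal. We take $e_{ij}=e_ie_j^T+e_je_i^T$, $i<j$, as an orthonormal basis. Let $R_{ij}(\vartheta)$ be the rotation from (2.1) in the $(i,j)$-plane. The *annihilator* with pivot $(i,j)$ and angle $\vartheta$ deletes the $e_{ij}$-component of $E\in\mathcal S_p$ and then applies $E\mapsto R_{ij}(\vartheta)^TER_{ij}(\vartheta)$. Its norm is at most $1$, and annihilators with disjoint pivots commute.

A *letter* is a vector $\theta=(\theta_{ij})$ in $\Theta=(-\pi/4,\pi/4)^{p(p-1)/2}$. The *Jacobi operator* $\mathcal J(\theta)$ applies the annihilators with these angles in row-cyclic order. We also put

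$$R(\theta)=R_{12}(\theta_{12})R_{13}(\theta_{13})\cdots R_{p-1,p}(\theta_{p-1,p}).$$

For a *word* $w=(\theta^1,\dots,\theta^l)$ of length $|w|=l$, let $\mathcal J(w)=\mathcal J(\theta^l)\cdots\mathcal J(\theta^1)$ and $R(w)=R(\theta^1)\cdots R(\theta^l)$. The joint spectral radius [13] of the Jacobi operators is

$$\rho_p=\lim_{l\to\infty}\beta_l^{1/l}=\inf_l\beta_l^{1/l},\qquad\beta_l=\sup_{|w|=l}\|\mathcal J(w)\| .$$

Allowing the angles $\pm\pi/4$ does not change $\beta_l$. Padding with zero angles shows that $\beta_l$ is nondecreasing in $p$. It is known that $\rho_p<1$ [11], [10].

A letter is *triple* if $\alpha=\theta_{12}$, $\beta=\theta_{13}$, $\gamma=\theta_{23}$ are nonzero and all other angles vanish. Write $s_\alpha=\sin\alpha$, $c_\alpha=\cos\alpha$, and so on. Following the three rotations gives

$$\mathcal J(\theta)E=s_\beta\big(c_\alpha[E]_{23}-s_\alpha[E]_{13}\big)\big(c_\gamma e_{12}-s_\gamma e_{13}\big), \tag{2.3}$$

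$$R(\theta)=\begin{bmatrix}c_\alpha c_\beta&-s_\alpha c_\gamma-c_\alpha s_\beta s_\gamma&s_\alpha s_\gamma-c_\alpha s_\beta c_\gamma\\ s_\alpha c_\beta&c_\alpha c_\gamma-s_\alpha s_\beta s_\gamma&-c_\alpha s_\gamma-s_\alpha s_\beta c_\gamma\\ s_\beta&c_\beta s_\gamma&c_\beta c_\gamma\end{bmatrix}\oplus I_{p-3}. \tag{2.4}$$

**Lemma 2.1** *We have $\rho_3=2^{-3/2}$, and $\rho_p\ge1-5\cdot2^{-\lfloor p/3\rfloor/2}$ for $p\ge3$.*

*Proof* For $p=3$, formula (2.3) holds for every letter. After the first letter, $[E]_{23}=0$. Each further letter multiplies $[E]_{13}$ by $s_\alpha s_\beta s_\gamma$, and its output has norm at most the previous $|[E]_{13}|$. Hence $2^{-3l/2}\le\beta_l\le2^{-3(l-2)/2}$.

For the second assertion we may assume $p=3h$. We imitate the cycle of three interchanges in the example of Forsythe and Henrici [2]. Take three groups of size $h$. Let $\mathcal K$ apply the stages $(1,2),(1,3),(2,2),(2,3),(3,3),(1,1)$ in this order. We follow $xy^T+yx^T$, starting from $x=e_1$, $y=e_{2h+1}$. Angles that are not mentioned are zero.

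- In stage $(1,2)$, use $\pi/4$ at the pivots $(1,j)$, $j\in I_2$. The entries of $x$ on $I_2$ get the moduli $2^{-1/2},\dots,2^{-h/2}$. Discard the remaining first entry, of modulus $2^{-h/2}$.
- In stage $(1,3)$, move $y$ to $I_1$ in the same way, using the pivots $(i,2h+1)$.
- In stage $(2,2)$, rotate $x$ into a multiple of $e_{h+1}$, using the pivots $(h+1,j)$. Angles of modulus at most $\pi/4$ suffice, since the leading entry is the largest.
- In stage $(2,3)$, move $x$ to $I_3$ as in the first stage. In stages $(3,3)$ and $(1,1)$, rotate $x$ and $y$ into multiples of $e_{2h+1}$ and $e_1$.

Every pivot entry of the matrix being followed is zero when its turn comes. Three terms of norm at most $2^{-h/2}$ were discarded. So the diagonal entry $d$ of $\mathcal K$ at $e_{1,2h+1}$ satisfies

$$|d|\ge(1-2^{-h})^{3/2}-3\cdot2^{-h/2}\ge1-5\cdot2^{-h/2}.$$

Conjugating $\mathcal K$ by $E\mapsto DED$, $D=\operatorname{diag}(\pm1)$, only changes the signs of some angles. The average of these conjugates over all $D$ is the diagonal part of $\mathcal K$. A product of $l$ conjugates consists of $l-1$ consecutive Jacobi operators and two outer factors of norm at most $1$. Therefore $|d|^l\le\beta_{l-1}$, and $\rho_p\ge|d|$. □

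Call a symmetric matrix $C$ of order $p$ *regular* if every pivot submatrix met in one row-cyclic sweep of the standard Jacobi method on $C$ has distinct diagonal entries. Regular matrices form an open set. On this set, the letter $\theta(C)$ formed by the angles of that sweep depends smoothly on $C$. Also $\theta(cC+c'I)=\theta(C)$ for $c\ne0$. A letter is *attainable* if it equals $\theta(C)$ for some regular $C$.

**Lemma 2.2** *The attainable letters contain a dense open subset of $\Theta$ that includes $0$.*

*Proof* Apply the rotations of $R(\theta)$ successively to a variable symmetric matrix $C$. Let $\phi_\nu(C)$ be the pivot entry after the $\nu$th rotation. Let $\psi_\nu(C)$ be the difference of the two diagonal pivot entries before it. If all $\phi_\nu(C)$ vanish and no $\psi_\nu(C)$ does, then $C$ is regular and $\theta(C)=\theta$.

Such a $C$ exists if, for each $\nu$, the functionals $\psi_\nu,\phi_1,\phi_2,\dots$ are linearly independent. The product of the corresponding Gram determinants is analytic in $\theta$ and nonzero at $\theta=0$. □

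## 3 The Asymptotic Convergence

We begin with the case in which the block method is quadratically convergent. The argument is of the kind used for the standard problem in [5], [12].

**Proposition 3.1** *Suppose that the iterates of the row-cyclic block method, with any kernel, converge to $(\Lambda,I)$ with $\Lambda$ diagonal. If the diagonal blocks $\Lambda_{ii}$ and $\Lambda_{jj}$ have no common eigenvalue whenever $j>i+1$, then $S_{t+1}=O(S_t^2)$.*

*Proof* The matrices $\hat Z$ are bounded because $\hat B\to I$. So all off-diagonal blocks remain $O(S_t)$ during the sweep that starts with off-norm $S_t$.

Let primes denote values after a step. We have $\hat A\hat Z=\hat B\hat Z\operatorname{diag}(A'_{ii},A'_{jj})$, and hence $A_{ii}Z_{ij}-Z_{ij}A'_{jj}=O(S_t)$. For $j>i+1$ and large $t$, the two diagonal matrices have separated spectra. Thus $Z_{ij}=O(S_t)$, and likewise $Z_{ji}=O(S_t)$.

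We claim that the blocks of $A$ and $B$ already annihilated in this sweep remain $O(S_t^2)$. A step with $j>i+1$ multiplies such a block by a bounded matrix and adds $O(S_t^2)$. A step with $j=i+1$ affects, among the annihilated blocks, only those at $(r,i)$ and $(r,i+1)$, $r<i$. All of these have been annihilated, and the step combines them with one another. The claim follows by induction. □

Next we introduce local coordinates for the HZ method. Let

$$\Lambda=\operatorname{diag}(\lambda_1I_{p_1},\dots,\lambda_NI_{p_N}),\qquad\lambda_a\ne\lambda_s\ \text{ for }a\ne s .$$

From now on the subscripts $a,s$ refer to the corresponding groups of indices.

A pair with these eigenvalues and $\operatorname{diag}B=I$ can be written as $A=G^T\Lambda G$, $B=G^TG$, where $G$ has unit columns. The matrix $G$ is unique up to a block-diagonal orthogonal factor on the left. Since $\Lambda G=GB^{-1}A$, its off-diagonal blocks are small when $(A,B)$ is close to $(\Lambda,I)$. Define

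$$H_a=G_{aa}^TG_{aa},\qquad E_a=H_a-\operatorname{diag}H_a,\qquad X_{sa}=G_{ss}^TG_{sa}\quad(s\ne a).$$

These matrices depend only on the pair.

Conversely, let small $E_a\in\mathcal S_{p_a}$ and small $X_{sa}$ be given. By the implicit function theorem, the equations

$$\operatorname{diag}\Big(H_a+\sum_{s\ne a}X_{sa}^TH_s^{-1}X_{sa}\Big)=I$$

determine the diagonals of the $H_a$ uniquely and smoothly near $I$. We can then take $G_{aa}=H_a^{1/2}$ and $G_{sa}=H_s^{-1/2}X_{sa}$. So $(E_a,X_{sa})$ are free local coordinates on the set of pairs under consideration.

If all $\|X_{sa}\|\le\delta$, multiplying out gives $H_a=I+E_a+O(\delta^2)$ and

$$B_{aa}=I+E_a+O(\delta^2),\quad B_{as}=X_{as}+X_{sa}^T+O(\delta^2),\quad A_{as}=\lambda_aX_{as}+\lambda_sX_{sa}^T+O(\delta^2), \tag{3.1}$$

$$C_a:=A_{aa}-\lambda_aB_{aa}=\sum_{s\ne a}(\lambda_s-\lambda_a)X_{sa}^TH_s^{-1}X_{sa}. \tag{3.2}$$

The quadratic smallness of $C_a$ is the structure described in [4]. It follows that, near $(\Lambda,I)$,

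$$S(A,B)\asymp\max\|E_a\|+\max\|X_{sa}\|. \tag{3.3}$$

Let $U(E)$ denote the strictly upper triangular part of $E$.

**Lemma 3.2** *Let $\|E_a\|\le\varepsilon$ and $\|X_{sa}\|\le\delta\le\varepsilon$ for all $a,s$, with $\varepsilon$ sufficiently small. Apply one row-cyclic HZ sweep, arranged as in (2.2). Let $\theta_a$ be the vector of angles in stage $(a,a)$, and let $R_a=R(\theta_a)$. Put $\Delta_{sa}=\varepsilon^2\|X_{sa}\|+\delta^2$. The new coordinates satisfy*

$$\begin{aligned}
E_a'&=\mathcal J(\theta_a)E_a+O(\varepsilon^2),\\
X_{sa}'&=-R_s^TU(E_s)X_{sa}R_a+O(\Delta_{sa}),&&s>a,\\
X_{sa}'&=-U(E_s')R_s^TX_{sa}R_a+O(\Delta_{sa}),&&s<a.
\end{aligned} \tag{3.4}$$

*At the beginning of stage $(a,a)$, the current value of $X_{sa}$ is*

$$X_{sa}+O(\delta^2)\quad(s>a),\qquad-U(E_s')R_s^TX_{sa}+O(\Delta_{sa})\quad(s<a). \tag{3.5}$$

*The constants depend only on $\Lambda$.*

*Proof* Every step has the form $G\mapsto GZ$. The formulas below show inductively that the $E_a$ remain $O(\varepsilon)$ and the $X_{sa}$ remain $O(\delta)$ throughout the sweep.

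*A step inside group $a$.* Here $b_{ij}=O(\varepsilon)$, so on this group $Z=R_{ij}(\vartheta)+O(\varepsilon)$. The only changes are

$$H_a\mapsto Z^TH_aZ,\qquad X_{sa}\mapsto X_{sa}Z,\qquad X_{as}\mapsto Z^TX_{as}.$$

The new $b_{ij}$ is zero, so the new pivot entry of $E_a$ is $O(\delta^2)$ by (3.1). Consequently stage $(a,a)$ replaces $E_a$ by $\mathcal J(\theta_a)E_a+O(\varepsilon^2)$. It multiplies $X_{sa}$ on the right by $R_a+O(\varepsilon)$, and $X_{as}$ on the left by the transpose of that matrix.

*A step between groups $a<s$.* Number the pivot indices $i$ and $j$ within their groups, and put $x=[X_{sa}]_{ji}$, $y=[X_{as}]_{ij}$. By (3.1) and (2.1), the pivot entry of $B$ is $x+y+O(\delta^2)$ and $\vartheta=(y-x)/2+O(\delta^2)$. Hence

$$\hat Z=\begin{bmatrix}1&-y\\-x&1\end{bmatrix}+O(\delta^2).$$

Up to $O(\delta^2)$, the only coordinates that change are the two columns

$$X_{sa}e_i\mapsto(I-H_se_je_j^T)X_{sa}e_i,\qquad X_{as}e_j\mapsto(I-H_ae_ie_i^T)X_{as}e_j .$$

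So, up to $O(\delta^2)$, stage $(a,s)$ multiplies every column of $X_{sa}$ by

$$\big(I-(I+E_s)e_{p_s}e_{p_s}^T\big)\cdots\big(I-(I+E_s)e_1e_1^T\big)=-U(E_s)+O(\varepsilon^2),$$

where $E_s$ has its current value. Indeed, the term of order zero vanishes. The linear term is $-\sum_j\Pi_jE_se_je_j^T$, where $\Pi_j$ projects onto the first $j$ coordinates. In the same way $X_{as}$ is multiplied by $-U(E_a)+O(\varepsilon^2)$.

*The whole sweep.* For $s>a$, the stages that change $X_{sa}$ by more than $O(\delta^2)$ are $(a,a),(a,s),(s,s)$, in this order. For $s<a$ they are $(s,s),(s,a),(a,a)$. The middle stage contributes a factor $O(\varepsilon)$, so the errors of the other two contribute $O(\Delta_{sa})$. Composing the stages gives (3.4) and (3.5). □

The first line of (3.4) will give the upper bound. For the lower bound we must control the angles $\theta_a$, which by (3.2) are determined by the $X_{sa}$. The following definition collects the properties that a periodic list of angles needs for this purpose.

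**Definition 3.3** A *schedule* of order $p$, period $L$ and factor $\kappa\in(0,1)$ consists of attainable letters $\theta(t)$, matrices $F(t)\in\mathcal S_p$ and vectors $x(t)\in\mathbb R^p$, $t\ge0$, with the following properties. Here $R(t)=R(\theta(t))$.

- **(S1)** $\theta(t+L)=\theta(t)$ and $R(0)R(1)\cdots R(L-1)=I$.
- **(S2)** $F(t+1)=\kappa^{-1}\mathcal J(\theta(t))F(t)$ and $x(t+1)=-R(t)^TU(F(t))x(t)$.
- **(S3)** $F(t+L)=\pm F(t)$ and $x(t+L)=\pm x(t)$.
- **(S4)** With $\omega(t)=\|x(t)\|_2^2$, the matrix $(\omega(t+\varphi))_{t,\varphi=0}^{L-1}$ is nonsingular.

In a schedule no $x(t)$ or $F(t)$ vanishes, and both sequences have period $4L$.

To construct schedules, we first consider the unscaled recursion

$$(E,x)\mapsto\big(\mathcal J(\theta)E,\,-R(\theta)^TU(E)x\big).$$

Start it from $E=b'e_{12}+be_{13}$ and put $\xi=e_1^TEx$, so that $U(E)x=\xi e_1$. Every Jacobi operator maps $e_{12}$ to zero. Therefore the state after the first $j\ge1$ letters of a word $w$ has the form

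$$\big(b\,E_j^w,\ \xi\,b^{\,j-1}x_j^w\big), \tag{3.6}$$

where $E_j^w$ and $x_j^w$ depend only on $w$. If $w$ ends with a triple letter, the final $E$ again lies in the span of $e_{12}$ and $e_{13}$. The word then acts by

$$b\mapsto f(w)\,b,\qquad\xi\mapsto g(w)\,b^{|w|}\xi, \tag{3.7}$$

where $f(w)=[\mathcal J(w)e_{13}]_{13}$ and $g(w)$ are analytic in the angles. For a single triple letter, (2.3) and (2.4) give

$$f=s_\alpha s_\beta s_\gamma,\qquad g=-s_\alpha^2s_\beta . \tag{3.8}$$

By (3.7), the property $fg\ne0$ is preserved when words ending with triple letters are concatenated.

**Lemma 3.4** *Let $p\ge3$ and $0<\kappa_0<\rho_p$. There is a word $w$ of odd length, made of attainable letters and ending with a triple letter, such that $|f(w)|>\kappa_0^{|w|}$, $g(w)\ne0$, and $R(w)$ has odd finite order.*

*Proof* An annihilator has the form $\mathcal P_0+\cos\vartheta\,\mathcal P_1+\sin\vartheta\,\mathcal P_2$, where each $\mathcal P_i$ is a signed partial permutation of the basis. The functions $1,\cos,\sin$ are linearly independent. So the linear span of the $\mathcal J(\theta)$ contains every product formed by choosing one $\mathcal P_i$ at each pivot.

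Such a product moves a matrix position through the sweep. At each pivot we may interchange the two pivot indices or leave them alone, but the position must never coincide with the current pivot. The following moves are possible.

| From | To | Pivots with an interchange |
|---|---|---|
| $(i,j)$, $i>1$ | $(1,p)$ | $(1,j),(i,p)$ |
| $(1,j)$, $j>2$ | $(1,p)$ | $(1,2),(1,j),(2,p)$ |
| $(1,p)$ | $(i,j)$, $j<p$ | $(1,j),(i,p)$ |
| $(1,p)$ | $(i,p)$, $i\le p-2$ | $(1,p-1),(i,p),(p-1,p)$ |

Thus two sweeps can take $(1,3)$ to any position other than $(p-1,p)$. They can also take any position other than $(1,2)$ to $(1,3)$. Furthermore, by (2.3), the functional $[E]_{13}$ is a linear combination of the functionals $[\mathcal J(\theta)E]_{13}$ for two triple letters with opposite $\alpha$. We choose these letters small enough to be attainable.

Let $u$ be any word. Consider an entry of $\mathcal J(u)$ outside row $(1,2)$ and column $(p-1,p)$. By the preceding paragraph it is a linear combination of numbers $f(w'uw'')$, where $|w'|=2$, $|w''|=3$, and $w''$ ends with an attainable triple letter. The finitely many words $w',w''$ and the coefficients do not depend on $u$.

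The excluded row and column do not contribute to $\mathcal J(\theta)\mathcal J(u)\mathcal J(\theta')$. This is because a Jacobi operator maps $e_{12}$ to zero and its output has no $e_{p-1,p}$-component. Hence the supremum of $|f(w)|$ over words of length $l+5$ ending with an attainable triple letter is at least $c\beta_{l+2}\ge c\rho_p^{l+2}$, with $c>0$ independent of $l$. A large even $l$ gives such a word of odd length with $|f(w)|>\kappa_0^{|w|}$.

Keep its last letter fixed and let the others vary in $\Theta^{|w|-1}$. Each of the following properties holds on a dense open set.

- All letters are attainable, by Lemma 2.2.
- $g(w)\ne0$, since $g$ is analytic and is nonzero when all letters are triple.
- The map $w\mapsto R(w)\in SO(p)$ is a submersion, since $\theta\mapsto R(\theta)$ is analytic and has an invertible differential at $0$.

Elements of odd finite order are dense in $SO(p)$, as one sees by approximating the angles of the canonical form by multiples of $2\pi/q$ with $q$ odd. An arbitrarily small perturbation of $w$ therefore has all the required properties. □

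**Lemma 3.5** *(i) For $p=3$, every sufficiently small $\kappa>0$ is the factor of a schedule of period $2$.*

*(ii) For $p\ge3$ and $0<\kappa_0<\rho_p$, there is a schedule of order $p$ with factor $\kappa>\kappa_0$.*

*Proof* Let $W$ be a word of $L$ attainable letters, ending with a triple letter, such that $R(W)=I$ and $f(W)g(W)\ne0$. Repeat it periodically and put

$$\kappa=|f(W)|^{1/L},\qquad F(0)=b_0(e_{13}-\cot\gamma\;e_{12}),$$

where $\gamma$ belongs to the last letter and $b_0>0$. Define $F(t)$ by (S2). By (2.3), $\kappa<1$ and $F(L)=\pm F(0)$.

The map $x(0)\mapsto x(L)$ given by (S2) factors through the functional $\xi=e_1^TF(0)x(0)$. By (3.7) it has rank one, and its nonzero eigenvalue is $\pm\kappa^{-L(L+1)/2}g(W)b_0^L$. Choose $b_0$ so that this eigenvalue is $\pm1$, and let $x(0)$ be a corresponding unit eigenvector. Then (S1)–(S3) hold. It remains to choose $W$ so that (S4) holds.

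Let $\theta^+$ be the triple letter with $\alpha=\beta=\gamma=\tau$. For small $\tau$ there is a small triple letter $\theta^-$ with $R(\theta^-)=R(\theta^+)^T$. By (2.4), its angles are

$$\alpha^-=\gamma^-=-\tau-\tau^2+O(\tau^3),\qquad\beta^-=-\tau+\tau^2+O(\tau^3). \tag{3.9}$$

Fix $\tau_0>0$ such that, for $0<\tau<\tau_0$, both letters are triple, attainable and analytic in $\tau$. Denote their values (3.8) by $f^\pm$ and $g^\pm$. All four have modulus $\asymp\tau^3$ as $\tau\to0$.

We take $W=(\theta^+,\theta^-,v)$, with $v$ specified below. Put $y_t=\|x(t+1)\|_2$ and $r_t=y_{t+1}/y_t$. For $t=0,1,2$ we have $y_t=|e_1^TF(t)x(t)|$. So (3.7) and (S3) give

$$r_0=\kappa^{-1}b_0|g^+|,\qquad r_1=\kappa^{-2}b_0|f^+g^-|,\qquad r_0r_1\cdots r_{L-1}=1. \tag{3.10}$$

(i) Let $v$ be empty. Then $L=2$ and $\kappa^2=|f^+f^-|$. Condition (S4) fails only if $r_0=r_1=1$, which would imply $(g^+)^2/|f^+|=(g^-)^2/|f^-|$. By (3.8) and (3.9), the two sides are $\tau^3(1+O(\tau^2))$ and $\tau^3(1+\tau+O(\tau^2))$. So (S4) holds for all small $\tau$. Finally, $\kappa$ is positive, is continuous in $\tau$, and tends to zero with $\tau$.

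(ii) Take $w$ from Lemma 3.4 and let $v=w^\nu$, where $\nu$ is an odd multiple of the order of $R(w)$. Then $R(W)=I$ and $L=\nu|w|+2$ is odd.

Fix $\nu$ and let $\tau\to0$, so that $\kappa\asymp\tau^{6/L}$. For $2\le t\le L-1$, formula (3.6) applied to $v$ gives

$$r_t=\kappa^{-t-1}b_0|f^+f^-|\;\frac{\|U(E^v_{t-1})x^v_{t-1}\|_2}{\|x^v_{t-1}\|_2}.$$

The last quotient is positive and independent of $\tau$. Thus $r_0\asymp b_0\kappa^{-1}\tau^3$, and $r_t\asymp b_0\kappa^{-t-1}\tau^6$ for $1\le t\le L-1$. The product in (3.10) forces $b_0/\kappa\asymp\tau^{-3}$. Hence $r_0\asymp1$ and $r_t\asymp\tau^{3-6t/L}$ for $t\geq1$, which yields

$$y_0\asymp y_1,\qquad y_t/y_1\asymp\tau^{3(t-1)(L-t)/L}\to0\quad(2\le t\le L-1).$$

After a permutation of its columns, the matrix in (S4) is a circulant. It is nonsingular if $\sum_{t=0}^{L-1}y_t^2\zeta^t\ne0$ whenever $\zeta^L=1$. Since $L$ is odd, $\zeta\ne-1$, and so $|y_0^2+y_1^2\zeta|\ge c_Ly_1^2$ with $c_L>0$. The other terms are $o(y_1^2)$. Therefore (S4) holds for small $\tau$.

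The determinant in (S4) is real analytic on $(0,\tau_0)$, and we have shown that it is not identically zero. So it is nonzero at some $\tau\in[\tau_0/3,\tau_0/2]$. On this interval, $|f^+f^-|$ is bounded away from zero independently of $\nu$. With such a choice of $\tau$ for each $\nu$,

$$\kappa=\big(|f(w)|^\nu|f^+f^-|\big)^{1/(\nu|w|+2)}\longrightarrow|f(w)|^{1/|w|}>\kappa_0\qquad(\nu\to\infty).\qquad\square$$

The error terms of Lemma 3.2 will be removed by the following version of the classical Lyapunov–Perron argument. It needs no invertibility or stability assumption.

**Lemma 3.6** *Let $(z_t^*)$ be a periodic orbit of a map $\Phi$ in a finite-dimensional space. Assume that $\Phi$ is $C^2$ near the closed balls $\mathcal B_t$ of a fixed radius about $z_t^*$. For $\kappa\in(0,1)$ there are $\mu\in(\kappa,1)$ and $c>0$ with the following property. If $\eta$ is sufficiently small and the maps $\Psi_t$ are continuous on $\mathcal B_t$ with $\|\Psi_t-\Phi\|\le\eta\kappa^t$ there, then some sequence satisfies*

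$$z_{t+1}=\Psi_t(z_t),\qquad\|z_t-z_t^*\|\le c\eta\mu^t,\qquad t\ge0 .$$

*Proof* Let $P$ be the period, $J_t=D\Phi(z_t^*)$ and $T=J_{P-1}\cdots J_0$. Choose $\mu\in(\kappa,1)$ so that no eigenvalue of $T$ has modulus $\mu^P$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of smaller and larger modulus. Let $T_+$ be the restriction of $T$ to the range of $\Pi_+$.

The recursion $h_{t+1}=J_th_t+d_t$ gives $h_{(l+1)P}=Th_{lP}+\tilde d_l$, where $\tilde d_l$ is a fixed linear function of $d_{lP},\dots,d_{lP+P-1}$. One solution $h=\mathcal Ld$ is determined by

$$h_{lP}=\sum_{0\le j<l}T^{l-1-j}\Pi_-\tilde d_j-\sum_{j\ge l}T_+^{l-1-j}\Pi_+\tilde d_j .$$

Both sums are dominated by geometric series. So $\mathcal L$ is bounded in the norm $\sup_t\mu^{-t}\|h_t\|$, and on bounded sets it is continuous for termwise convergence.

Put $d_t(h)=\Psi_t(z_t^*+h_t)-z_{t+1}^*-J_th_t$. Then $\|d_t(h)\|\le\eta\kappa^t+O(\|h_t\|^2)$. For small $\eta$, the map $h\mapsto\mathcal Ld(h)$ therefore preserves the set

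$$\{h:\ \|h_t\|\le2\|\mathcal L\|\eta\mu^t\text{ for all }t\}.$$

This set is convex and compact for termwise convergence, and the map is continuous on it. The Schauder–Tychonoff theorem provides a fixed point $h$. Take $z_t=z_t^*+h_t$. □

**Lemma 3.7** *Let a schedule of order $p$, period $L$ and factor $\kappa$ be given. Let $N=2(p-1)L$, let $\lambda_1<\dots<\lambda_N$ be arbitrary, and put $\Lambda=\operatorname{diag}(\lambda_1I_p,\dots,\lambda_NI_p)$. Every neighborhood of $(\Lambda,I)$ contains a pair whose row-cyclic HZ iterates converge to $(\Lambda,I)$ with $S_t\asymp\kappa^t$.*

*Proof* *Step 1: scaling.* For small $\varepsilon_0\le\kappa^4$, put

$$\varepsilon_t=\varepsilon_0\kappa^t,\qquad\delta_0=\varepsilon_0^4,\qquad\delta_{t+1}=\varepsilon_t\delta_t .$$

By induction, $\delta_t\le\varepsilon_t^4$. Describe the pair after $t$ sweeps by $z=(F_a,Y_{sa})$, where

$$E_a=\varepsilon_tF_a,\qquad X_{sa}=\delta_tY_{sa}\ \ (s>a),\qquad X_{sa}=\delta_t\varepsilon_t^{-1}Y_{sa}\ \ (s<a).$$

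Let $\Psi_t$ be the next HZ sweep written in these variables. We compare it with the following map $\Phi$, which does not depend on $t$ or $\varepsilon_0$. For $a=1,\dots,N$ in turn, set

$$V_{sa}=Y_{sa}\ \ (s>a),\qquad V_{sa}=-\kappa\,U(F_s')R_s^TY_{sa}\ \ (s<a),$$

$$\Gamma_a=\sum_{s\ne a}(\lambda_s-\lambda_a)V_{sa}^TV_{sa},\qquad R_a=R(\theta(\Gamma_a)),\qquad F_a'=\kappa^{-1}\mathcal J(\theta(\Gamma_a))F_a .$$

Then set

$$Y_{sa}'=-R_s^TU(F_s)Y_{sa}R_a\ \ (s>a),\qquad Y_{sa}'=\kappa V_{sa}R_a\ \ (s<a).$$

The map $\Phi:z\mapsto z'$ is smooth on the open set where all $\Gamma_a$ are regular. We claim that, on every compact subset of this set and for small $\varepsilon_0$, the map $\Psi_t$ is continuous and

$$\Psi_t=\Phi+O(\varepsilon_t), \tag{3.11}$$

with a constant independent of $t$ and $\varepsilon_0$.

Apply Lemma 3.2 with $\varepsilon\asymp\varepsilon_t$ and $\delta\asymp\delta_t/\varepsilon_t$. Then $\delta^2=O(\varepsilon_t^2\delta_t)$. So $\Delta_{sa}$ is $O(\varepsilon_t^2\delta_t)$ for $s>a$ and $O(\varepsilon_t\delta_t)$ for $s<a$.

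Suppose that $\theta_s=\theta(\Gamma_s)+O(\varepsilon_t)$ for all $s<a$. By (3.2), (3.4) and (3.5), stage $(a,a)$ begins with

$$C_a=\delta_t^2\big(\Gamma_a+O(\varepsilon_t)\big).$$

In this stage we may use $C_a/\delta_t^2$ in place of $A_{aa}$ in (2.1). Each step has $b_{ij}=O(\varepsilon_t)$ and transforms $C_a$ by congruence with $R_{ij}(\vartheta)+O(\varepsilon_t)$. Since $\Gamma_a$ is regular, induction over the pivots shows that the scaled denominators in (2.1) stay away from zero and that $\theta_a=\theta(\Gamma_a)+O(\varepsilon_t)$.

Hence this estimate holds for every $a$. The denominators between different groups are also nonzero, so $\Psi_t$ is continuous. Dividing the three lines of (3.4) by the new scales $\kappa\varepsilon_t$, $\varepsilon_t\delta_t$ and $\delta_t/\kappa$ proves (3.11).

*Step 2: a periodic orbit of $\Phi$.* Let $K=N/2$. Give each group a phase $\varphi_a\in\{0,\dots,L-1\}$, so that every phase occurs $p-1$ times among $a\le K$ and $p-1$ times among $a>K$. Put $Q(t)=R(0)\cdots R(t-1)$, which has period $L$ by (S1). Choose regular matrices $C(t)$, also with period $L$, such that $\theta(C(t))=\theta(t)$.

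Write $t_a=t+\varphi_a$. With vectors $v_{sa}\in\mathbb R^p$ to be chosen, define $z_t^*$ by

$$F_a=\begin{cases}\kappa^{-2}F(t_a),&a\le K,\\ F(t_a),&a>K,\end{cases}\qquad
Y_{sa}=\begin{cases}x(t_s)\,v_{sa}^TQ(t_a),&a\le K<s,\\ R(t_s)\,x(t_s+1)\,v_{sa}^TQ(t_a),&s\le K<a,\\ 0,&\text{otherwise.}\end{cases}$$

We want $\theta(\Gamma_a)=\theta(t_a)$ for all $a$ and $t$. For $a\le K$,

$$\Gamma_a=Q(t_a)^T\Big[\sum_{s>K}\omega(t_s)\,|\lambda_s-\lambda_a|\,v_{sa}v_{sa}^T\Big]Q(t_a). \tag{3.12}$$

Once the groups $s\le K$ have the desired angles, (S2) gives, for $s\le K<a$,

$$V_{sa}=\kappa^{-1}R(t_s+1)\,x(t_s+2)\,v_{sa}^TQ(t_a). \tag{3.13}$$

Hence, for $a>K$,

$$\Gamma_a=-\kappa^{-2}Q(t_a)^T\Big[\sum_{s\le K}\omega(t_s+2)\,|\lambda_s-\lambda_a|\,v_{sa}v_{sa}^T\Big]Q(t_a). \tag{3.14}$$

Fix $a$, and let $\sigma=0$ if $a\le K$ and $\sigma=2$ otherwise. By (S4) and periodicity, there are symmetric matrices $D_0,\dots,D_{L-1}$ such that

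$$\sum_{\varphi=0}^{L-1}\omega(t+\varphi+\sigma)D_\varphi=Q(t_a)C(t_a)Q(t_a)^T\qquad\text{for all }t.$$

Each $D_\varphi-\lambda_{\min}(D_\varphi)I$ is positive semidefinite of rank at most $p-1$. So it can be written as $\sum|\lambda_s-\lambda_a|v_{sa}v_{sa}^T$, the sum running over the $p-1$ groups $s$ of phase $\varphi$ in the half that does not contain $a$. This defines the vectors $v_{sa}$.

By (3.12) and (3.14), $\Gamma_a$ is now a nonzero multiple of $C(t_a)$ plus a multiple of $I$. It is therefore regular, and $\theta(\Gamma_a)=\theta(t_a)$. Substituting (S2) and (3.13) into the definition of $\Phi$ gives $\Phi(z_t^*)=z_{t+1}^*$. This orbit has period $4L$.

*Step 3: an exact orbit.* By (3.11), Lemma 3.6 applies with $\eta=O(\varepsilon_0)$. It yields a sequence with $z_{t+1}=\Psi_t(z_t)$ and $z_t-z_t^*=O(\varepsilon_0\mu^t)$. This sequence describes the HZ iterates of the pair given by $z_0$.

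The matrices $F(t)$ are periodic and nonzero, so $\|E_a\|\asymp\varepsilon_t$, whereas $X_{sa}=O(\varepsilon_t^3)$. By (3.3), $S_t\asymp\varepsilon_0\kappa^t$. All coordinates are $O(\varepsilon_t)$ within the sweep as well. So the iterates converge to $(\Lambda,I)$, and the initial pair lies within $O(\varepsilon_0)$ of it. □

We are ready for the main theorem. Let $\mathcal M_p$ be the set of pairs, of any order, whose row-cyclic HZ iterates converge to some $(\Lambda,I)$, $\Lambda$ diagonal, in which equal eigenvalues are adjacent and have multiplicity at most $p$.

**Theorem 3.8** *For the row-cyclic HZ method and every $p\ge3$,*

$$\sup_{(A,B)\in\mathcal M_p}\operatorname{rate}(A,B)=\rho_p .$$

*More precisely, the following assertions hold.*

*(i) Every pair in $\mathcal M_p$ has $\operatorname{rate}(A,B)\le\rho_p$.*

*(ii) For each $\kappa_0\in(0,\rho_p)$ there are $\kappa\in(\kappa_0,\rho_p]$ and $N$ with the following property. For any $\lambda_1<\dots<\lambda_N$ and $\Lambda=\operatorname{diag}(\lambda_1I_p,\dots,\lambda_NI_p)$, there are pairs arbitrarily close to $(\Lambda,I)$ whose iterates converge to $(\Lambda,I)$ with $S_t\asymp\kappa^t$.*

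*(iii) For $p=3$ and every sufficiently small $\kappa>0$, such pairs exist with $N=8$, that is, of order $24$.*

*Proof* (i) For large $t$, use (3.3) and Lemma 3.2 with $\varepsilon=\delta\asymp S_t$. They give $E_a'=\mathcal J(\theta_a)E_a+O(S_t^2)$ and $X_{sa}'=O(S_t^2)$. After $l$ sweeps,

$$S_{t+l}\le c\,\beta_lS_t+c_lS_t^2,$$

where $\beta_l$ refers to order $p$ and $c$ does not depend on $l$. Given $\kappa>\rho_p$, choose $l$ with $c\beta_l\le\kappa^l/2$. Then $S_{t+l}\le\kappa^lS_t$ for all large $t$, and hence $\operatorname{rate}(A,B)\le\kappa$.

Assertions (ii) and (iii) follow from Lemmas 3.5 and 3.7. The inequality $\kappa\le\rho_p$ in (ii) is a consequence of (i). □

The same examples show that two blocks cannot be replaced by three in Proposition 3.1.

**Corollary 3.9** *Let $q\ge1$, $p\ge3$ and $0<\kappa_0<\rho_p$. Consider the row-cyclic block method with $\pi=(q,\dots,q)$ and a cyclic HZ method as its kernel. For a suitable number of blocks, there is a pair on which it converges to a sorted $(\Lambda,I)$, each eigenvalue filling exactly $p$ consecutive blocks, with $S_t\asymp\kappa^t$ for some $\kappa>\kappa_0$. This run satisfies the cosine condition $\liminf_k\sigma_{\min}(Z_{ii})>0$ of [7].*

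*Proof* Take $(A\otimes I_q,B\otimes I_q)$, with $(A,B)$ from Theorem 3.8(ii). The pivot pair $(\hat A\otimes I_q,\hat B\otimes I_q)$ can have nonzero off-diagonal entries only at the $q$ disjoint pivots $(r,q+r)$. At every other pivot, (2.1) gives the identity. So the kernel returns $\hat Z\otimes I_q$ after one sweep, and the block iterates are $(A^{(k)}\otimes I_q,B^{(k)}\otimes I_q)$. Since $\hat B\to I$ and $|\vartheta|\le\pi/4$, we have $\liminf_k\sigma_{\min}(Z_{ii})\ge1/\sqrt2$. □

**Remark 3.10** The pairs of Lemma 3.7 do not exploit any ambiguity in (2.1). Every pivot pair has two distinct eigenvalues, and all angles stay in a compact subset of $(-\pi/4,\pi/4)$ that is independent of small $\varepsilon_0$. A CJ step [6] uses an inverse triangular factor of $\hat B$ in place of $\hat B^{-1/2}$. These two matrices differ by a rotation through $O(b_{ij})$, and the diagonalizing angle is unique modulo $\pi/2$. So for small $\varepsilon_0$ the CJ methods produce exactly the same iterates. If $\lambda_1>0$, both $A$ and $B$ are positive definite. □

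## 4 Conclusions and Future Work

For convergent runs of the row-cyclic block method, quadratic convergence is guaranteed when every eigenvalue ends in at most two consecutive blocks, and it can fail with three. For the HZ method with equal eigenvalues adjacent, the worst asymptotic factor is the joint spectral radius of the Jacobi operators whose order is the largest multiplicity. This factor is $2^{-3/2}$ for triple eigenvalues and approaches $1$ exponentially fast as the multiplicity grows.

Several questions remain. Our pairs come from a fixed point theorem and are not given in closed form. We do not know the smallest order at which linear convergence occurs, or the worst factor at a fixed order. The rate for a generic pair with prescribed multiplicities is also open. Finally, it would be useful to find the corresponding constants for other generalized serial strategies and for strategies that sort the diagonal during the iteration.

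## References

1. Begović Kovač, E., Hari, V.: Convergence of the complex block Jacobi methods under the generalized serial pivot strategies. arXiv:2401.00533 (2024).
2. Forsythe, G.E., Henrici, P.: The cyclic Jacobi method for computing the principal values of a complex matrix. Trans. Amer. Math. Soc. 94, 1–23 (1960).
3. Hari, V.: On Cyclic Jacobi Methods for the Positive Definite Generalized Eigenvalue Problem. Ph.D. thesis, University of Hagen (1984).
4. Hari, V.: On pairs of almost diagonal matrices. Linear Algebra Appl. 148, 193–223 (1991).
5. Hari, V.: On sharp quadratic convergence bounds for the serial Jacobi methods. Numer. Math. 60, 375–406 (1991).
6. Hari, V.: Globally convergent Jacobi methods for positive definite matrix pairs. Numer. Algor. 79(1), 221–249 (2018).
7. Hari, V.: On the global convergence of the block Jacobi method for the positive definite generalized eigenvalue problem. Calcolo 58, 24 (2021).
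8. Hari, V.: On the quadratic convergence of the complex HZ method for the positive definite generalized eigenvalue problem. Linear Algebra Appl. 632, 153–192 (2022).
9. Hari, V.: Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy. Electron. Trans. Numer. Anal. 63, 83–128 (2025).
10. Hari, V., Begović Kovač, E.: Convergence of the cyclic and quasi-cyclic block Jacobi methods. Electron. Trans. Numer. Anal. 46, 107–147 (2017).
11. Henrici, P., Zimmermann, K.: An estimate for the norms of certain cyclic Jacobi operators. Linear Algebra Appl. 1, 489–501 (1968).
12. Okša, G., Yamamoto, Y., Vajteršic, M.: Asymptotic quadratic convergence of the serial block-Jacobi EVD algorithm for Hermitian matrices. Numer. Math. 136(4), 1071–1095 (2017).
13. Rota, G.-C., Strang, G.: A note on the joint spectral radius. Indag. Math. 22, 379–381 (1960).
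14. Slapničar, I., Hari, V.: On the quadratic convergence of the Falk–Langemeyer method. SIAM J. Matrix Anal. Appl. 12(1), 84–114 (1991).
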